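# How Many HyperLogLogs? Multi-Objective Sketches for Low Moments and Strictly Sublinear Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen showed that one soft capping statistic of key frequencies, fixed in advance, has a composable sketch of double logarithmic size, and that a sketch larger by a logarithmic factor supports all of them. We ask how large a sketch must be to support a *given family* of statistics.

We consider data with positive integer values, at most $N^2$ keys, and frequencies at most $N$. Random hash functions are free, and the relative error $\epsilon$ lies between $N^{-1/5}$ and a small constant.

For the frequency moments $F_p$, with $p\in[0,1]$ chosen after the data is sketched, the answer is $\Theta(\epsilon^{-2}\sqrt{\log N})$ bits. For the estimates of all $p$ to be accurate at once, it is $\Theta(\epsilon^{-2}\sqrt{\log N}\log\log N)$ bits. Like HyperLogLog, these sketches merge by taking maxima.

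We also treat every family of nondecreasing concave functions with $f(2w)\le(2-\gamma)f(w)$ for $w\ge 1$, where $\gamma>0$ is fixed. The optimal size is $\epsilon^{-2}D$, up to factors polynomial in $\log\log N$ and $\log(1/\epsilon)$. Here $D$ is the worst-case multi-objective sampling overhead of the family.

## 1 Introduction

Our input $W$ is a multiset of elements $e=(e.key,e.value)$ with positive integer values. The *weight* $w_x$ of a key $x$ is the total value of its elements. For a function $f$ with $f(0)=0$, the *$f$-statistic* is
$$f(W)=\sum_x f(w_x).$$
The choice $f(w)=w^p$ gives the frequency moment $F_p$. In particular, $F_0$ counts distinct keys and $F_1$ is the sum of all values. A *composable sketch* is a summary that is computed for single elements and then merged along an arbitrary tree.

HyperLogLog [11] estimates $F_0$ using $O(\epsilon^{-2})$ registers of double logarithmic size. Cohen [7] extended it to the *soft capping span*, the nonnegative combinations of the functions $T(1-e^{-w/T})$. The span contains $w^p$ for $0<p<1$. Her construction maps data elements to random output elements, whose distinct counts measure the *complement Laplace transform*
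$$\Lambda(t)=\sum_x\big(1-e^{-w_xt}\big).$$
She also gave a *multi-objective* sketch, for which $f$ can be chosen anywhere in the span at query time. It records about $\epsilon^{-2}\log n$ change points on data with $n$ keys. At fixed error, this is exponentially more than a single statistic requires.

Applications often lie between these two cases. One may know that frequencies will be damped by a power $w^p$, or by a capped power $\min\{w,T\}^p$, and wish to tune the parameters after the data is gone. One may also want the curve $p\mapsto F_p$ itself, which determines the Rényi entropies. This suggests the question:

> How many bits does it cost to postpone the choice of statistic within a given family?

Much is known about a single statistic. Jayaram and Woodruff [14] estimate one moment with $0<p<1$ in $O(\epsilon^{-2}(\log\log n+\log\epsilon^{-1}))$ bits. Pettie and Wang [21] emulate HyperLogLog exactly for any one function in the soft capping span. Cohen and Geri [8] give sampling sketches for any one concave function.

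Very large families have also been studied. The universal sampler of Pettie and Wang [20] covers the soft capping span with $O(\log n)$ words per sample. Universal sketches for other classes appear in [3, 4, 5]. For the family of moments, we know of no earlier sketch with $o(\log n)$ bits.

The closest work on arbitrary families is Cohen's study of multi-objective samples [6]. It defines the *overhead* of a family on a data set, a quantity known as total sensitivity in the coreset literature [16]. The overhead determines the size of a sample that must answer queries about every subset of keys. That work assumes that the weights are already aggregated, and its lower bound concerns samples only.

### Contributions overview and organization

We assume throughout that there are at most $N^2$ keys, each of weight at most $N$, and that $N$ is sufficiently large. A sketch *supports* a family $\mathcal F$ if, for every input and every $f\in\mathcal F$, it estimates $f(W)$ within relative error $\epsilon$ with probability at least $1-\delta$. All results are stated for
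$$N^{-1/5}\le\epsilon\le\epsilon_0,\qquad 1/N\le\delta\le1/3,\tag{1}$$
where $\epsilon_0$ is a small constant. As in [7], fully random hash functions are free. Size is the worst-case number of bits stored between operations. We do not bound running time.

Our first result is that the optimal size for the moments $p\in[0,1]$ is
$$\Theta\big(\epsilon^{-2}\sqrt{\log N}\,\log(1/\delta)\big).$$
If all moments must be accurate simultaneously, then $\log(1/\delta)$ becomes $\log(\delta^{-1}\log N)$, and this is again tight.

Our second result concerns any family of nondecreasing concave functions with $f(2w)\le(2-\gamma)f(w)$ for $w\ge1$, where $\gamma>0$ is fixed. The functions need not lie in the soft capping span. Let $D$ be the worst-case overhead of the family. The optimal size is between
$$\Omega\big(\epsilon^{-2}D\log\tfrac1\delta\big)\quad\text{and}\quad O\Big(\epsilon^{-2}D\log\tfrac1\delta\cdot\log\tfrac D\epsilon\cdot\big(\log\log N+\log^2\tfrac1\epsilon\big)\Big).$$
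Thus a parameter defined for samples of aggregated data governs all sketches of unaggregated data. At fixed $\epsilon$ and $\delta$, such a family has sketches of size $(\log\log N)^{O(1)}$ exactly when $D=(\log\log N)^{O(1)}$.

Section 2 defines $D$ and gives an equivalent combinatorial form. Section 3 presents the sketch for moments, and Section 4 the sketch for general families. Section 5 proves the lower bounds. They also show that the logarithmic factor in [7] is necessary for the full soft capping span.

## 2 The overhead of a family

All functions $f$ are concave and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $f(1)>0$. We represent $F_0$ by $\min\{w,1\}$. Since $f(w)/w$ is nonincreasing,
$$|f(a)-f(w)|\le f(w)\,|a-w|/w\qquad(a\ge0,\ w>0).\tag{2}$$

For $\gamma\in(0,1)$, a family is *$\gamma$-sublinear* if its members satisfy $f(2w)\le(2-\gamma)f(w)$ for all $w\ge1$. Examples include $\log(1+w)$, and powers and capped powers with exponent bounded away from $1$. With $\rho=\log_2(2-\gamma)<1$, the condition gives
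$$f(tw)\le2t^\rho f(w)\qquad(t,w\ge1).\tag{3}$$
Where $\gamma$ appears, constants may depend on it. This includes $\epsilon_0$.

For a nonzero $\nu:\{1,\dots,N\}\to[0,\infty)$, write $f(\nu)=\sum_w\nu(w)f(w)$. The *overhead* of $\mathcal F$ is
$$D=\sup_\nu\ \sum_{w=1}^N\ \sup_{f\in\mathcal F}\frac{\nu(w)f(w)}{f(\nu)}.\tag{4}$$
This is the overhead of [6], maximized over frequency distributions. Each range $s\le w<2s$ contributes at most $2$, so $1\le D\le2(\log_2N+1)$.

A *dominant system* of size $d$ consists of $f_b\in\mathcal F$, integers $w_b\in[1,N]$, and reals $\nu_b>0$, for $b=1,\dots,d$, such that
$$\sum_{c\ne b}\nu_cf_b(w_c)\le\tfrac14\,\nu_bf_b(w_b)\quad\text{for every }b.\tag{5}$$
It describes a data set with $d$ groups of keys, each of which dominates its own statistic. This is a real-valued relative of non-redundancy in sparsification [2].

**Lemma 2.1.** *The largest size $d$ of a dominant system satisfies $D/32\le d\le5D/4$.*

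*Proof.* The $w_b$ in a dominant system are distinct, since $w_b=w_c$ would force both $\nu_c\le\nu_b/4$ and $\nu_b\le\nu_c/4$. Taking $\nu(w_b)=\nu_b$ in (4) gives $D\ge4d/5$.

Conversely, choose $\nu$ and functions $f_w$ so that the numbers $s_w=\nu(w)f_w(w)/f_w(\nu)\le1$ sum to at least $D/2$. Select each $w$ independently with probability $s_w/8$. Give a selected $w$ the multiplicity $\nu(w)/s_w$.

A selected $w$ contributes exactly $f_w(\nu)$ to the statistic $f_w$. The other selected weights contribute at most $f_w(\nu)/8$ in expectation. By Markov's inequality, $w$ satisfies (5) with conditional probability at least $1/2$. The expected number of selected weights that satisfy (5) is therefore at least $D/32$. Discarding the others preserves (5). ∎

Table 1 lists three dominant systems. In each row, (5) follows by summing the ratio over $c\ne b$. Each row also has $2w_b\le N$ and $f_b(2w_b)\le\frac32f_b(w_b)$.

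**Table 1: Dominant systems, with $\ell=\log_2(N/2)$.**

| Family | $f_b(w)$ | $w_b$ | $\nu_b$ | $\frac{\nu_cf_b(w_c)}{\nu_bf_b(w_b)}$ | $d$ |
|---|---|---|---|---|---|
| Moments | $w^{b/(2d)}$ | $2^{16db}$ | $2^{-4b^2}$ | $2^{-4(b-c)^2}$ | $\lfloor\sqrt\ell/4\rfloor$ |
| Soft caps | $w_b(1-e^{-w/w_b})$ | $2^{10b}$ | $2^{-5b}$ | $\le2^{1-5\lvert b-c\rvert}$ | $\lfloor\ell/10\rfloor$ |
| Capped roots | $\min\{w,w_b\}^{1/2}$ | $2^{20b}$ | $2^{-5b}$ | $2^{-5\lvert b-c\rvert}$ | $\lfloor\ell/20\rfloor$ |

## 3 Sketching all low moments

One could keep a separate sketch for each exponent in a grid. But $F_p$ can change by a constant factor when $p$ moves by $1/\log N$, so rounding $p$ to a fixed grid requires logarithmically many sketches. Štefankovič, Vempala and Vigoda [22] met a similar obstacle for partition functions. They used log-convexity to reach roughly the square root of the number of grid points, but their grid must depend on the data.

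We instead measure $O(\sqrt{\log N})$ statistics that are not moments. They are chosen before the data arrives, and every moment is estimated by a nonnegative combination of them.

### 3.1 Moments as power series

For $0<p<1$, the inverse transform of $w^p$ (see [7]) gives
$$F_p=\frac1{\Gamma(1-p)}\int_0^\infty p\,t^{-1-p}\Lambda(t)\,dt.\tag{6}$$
Let $\tau=N^{-2}$ and $L=3\ln N$. For $y>0$ put
$$\bar y=\min\{N,\max\{\tau,y\}\},\qquad z(y)=\frac{\ln(N^4/\bar y)}L\in[1,2].$$
The function $z$ is nonincreasing. Regard $\Lambda$ as the distribution function of a measure on $(0,\infty)$, and define
$$M_j=\int z^j\,d\Lambda,\qquad\Phi(p)=\int e^{pLz}\,d\Lambda=\sum_{j\ge0}\frac{(pL)^j}{j!}M_j.$$
Finally, let
$$G_p=\alpha(p)\Phi(p)+\beta(p)F_1,\qquad\alpha(p)=\frac{N^{-4p}}{\Gamma(1-p)},\qquad\beta(p)=\frac{p\,\tau^{1-p}}{\Gamma(2-p)},$$
with $\alpha(1)=0$.

**Lemma 3.1.** *For all $p\in[0,1]$, $(1-1/N)G_p\le F_p\le G_p$.*

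*Proof.* At $p=0$ and $p=1$ we have $G_p=F_p$. Otherwise,
$$N^{-4p}\Phi(p)=\int\bar y^{-p}\,d\Lambda(y)=N^{-p}F_0+\int_\tau^Np\,t^{-1-p}\Lambda(t)\,dt.$$
So $G_p$ is obtained from (6) by replacing $\Lambda(t)$ with $tF_1$ for $t<\tau$, and with $F_0$ for $t>N$. Since $1\le w_x\le N$, in both ranges $\Lambda(t)$ lies between $1-1/N$ times its replacement and the replacement itself. ∎

The series for $\Phi$ has $O(L)$ relevant terms. However, the terms of an exponential series near their peak at index $j$ vary only on the scale $\sqrt j$. It is therefore enough to keep one term between consecutive squares. For $\theta\in[0,1)$ define
$$j_i=i^2+\lfloor(2i+1)\theta\rfloor,\qquad\psi_\theta(\lambda)=\sum_{i\ge0}(2i+1)\frac{\lambda^{j_i}}{j_i!}.$$
When $\theta$ is uniform, $j_i$ is uniform on $I_i=\{i^2,\dots,i^2+2i\}$, and $\mathsf E\,\psi_\theta(\lambda)=e^\lambda$.

**Lemma 3.2.** *For all $\theta$ and all $\lambda\ge0$, $\psi_\theta(\lambda)\le4e^\lambda$ and $\psi'_\theta(\lambda)\le4e^{\lambda+1}$.*

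*Proof.* We have $\psi_\theta(0)=1$. For $\lambda>0$, let $P$ be Poisson with mean $\lambda$, and let $\pi_l=\Pr[P=l]$. Comparing $\pi_{j_i}$ with each term of its block gives
$$(2i+1)\pi_{j_i}\le\sum_{l\in I_i}\pi_l+(2i+1)\sum_{l:\ l-1,\,l\in I_i}|\pi_l-\pi_{l-1}|.$$
In the last sum, $2i+1\le3\sqrt l$ and $|\pi_l-\pi_{l-1}|=\pi_l|l-\lambda|/\lambda$. Summing over $i$ and applying Cauchy–Schwarz,
$$e^{-\lambda}\psi_\theta(\lambda)\le1+\frac3\lambda\,\mathsf E\big[\sqrt P\,|P-\lambda|\big]\le4.$$
Since $\psi_\theta$ is convex and nonnegative, $\psi'_\theta(\lambda)\le\psi_\theta(\lambda+1)$. ∎

### 3.2 Element mapping

Let $q=\lceil\sqrt{5L}\rceil$. A *register* is an integer vector $(Q_0,\dots,Q_{q-1})$. It uses a shift $\theta$, a uniform offset $\phi\in[0,1)$, and a hash that assigns to each key $x$ the points $u_{x,1}<u_{x,2}<\cdots$ of a unit-rate Poisson process.

> **Algorithm 1: Map an element $e$ with key $x$ to a register**
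>
> 1. Draw independent $y_{e,l}\sim\mathsf{Exp}[e.value]$ for $l=1,2,\dots$
> 2. Let $R_e(j)=\max_l\{j\ln z(y_{e,l})-\ln u_{x,l}\}$.
> 3. Return $Q_i=\lfloor R_e(j_i)+\phi\rfloor$ for $0\le i<q$.

The draws can stop at the first $y_{e,l}\le\tau$, because later points cannot attain the maximum. Registers merge by coordinatewise maximum. The register of a set of elements is therefore $Q_i=\lfloor R(j_i)+\phi\rfloor$, where $R=\max_eR_e$.

Each coordinate is a max-distinct measurement in the sense of [7]. Stored separately, the coordinates would need about $\log L$ bits each. Their shared randomness brings this down to a constant.

**Lemma 3.3.** *Given $Q_0$ and $\theta$, the register of any nonempty set of elements can be encoded in $O(q)$ bits.*

*Proof.* The function $R$ is a maximum of linear functions with slopes in $[0,\ln2]$. Let $g_i=j_{i+1}-j_i$, which lies in $[2i+1,2i+3]$. The slopes $\sigma_i=(R(j_{i+1})-R(j_i))/g_i$ are nondecreasing and lie in $[0,\ln2]$.

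The difference $b_i=Q_{i+1}-Q_i$ is within $1$ of $g_i\sigma_i$. Hence $b_0=O(1)$. For $i\ge1$ we have $g_i/g_{i-1}\le5$, so
$$\big|\,b_i-\lfloor b_{i-1}g_i/g_{i-1}\rfloor\,\big|\le g_i(\sigma_i-\sigma_{i-1})+7.$$
These bounds sum to at most $2q\ln2+7q$. We write $b_0$ and the integers $b_i-\lfloor b_{i-1}g_i/g_{i-1}\rfloor$ in signed unary. ∎

For $F_1$ we use a *sum register*. An element draws $y\sim\mathsf{Exp}[e.value]$ and returns $\lfloor-\ln y+\phi\rfloor$. Merging again takes the maximum.

To bound the size in the worst case, we add an absorbing overflow state. A register enters it when some element gives $Q_0$, or a sum register, an absolute value above $20\ln N$. This has probability $O(N^{-19})$ per element and register. Every register now takes $O(q+\log\log N)=O(\sqrt{\log N})$ bits.

### 3.3 Estimation

We first ignore overflow. A *group* consists of a uniform $\theta$, three registers that share $\theta$ and are otherwise independent, and three independent sum registers. Define
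$$\widehat M_i=\frac1\kappa\exp\Big(\frac13\sum_{a=1}^3\big(Q_i^{(a)}-\phi^{(a)}\big)\Big),\qquad\kappa=\big[3(1-e^{-1/3})\,\Gamma(2/3)\big]^3.$$
Define $\widehat F_1$ in the same way from the sum registers. Geometric means and random offsets are familiar devices in sketching [17, 19]. We write $\|X\|_2=(\mathsf EX^2)^{1/2}$.

**Lemma 3.4.** *Given $\theta$, $\mathsf E\widehat M_i=M_{j_i}$ and $\|\widehat M_i\|_2\le2M_{j_i}$. Likewise $\mathsf E\widehat F_1=F_1$ and $\|\widehat F_1\|_2\le2F_1$.*

*Proof.* Since $z$ is nonincreasing, $R$ depends on the draws only through the minima $y_{x,l}$ of $y_{e,l}$ over elements with key $x$. These minima are independent, with distribution $\mathsf{Exp}[w_x]$. Thus the pairs $(u_{x,l},y_{x,l})$ form a Poisson process with intensity $du\,d\Lambda(y)$, and
$$\Pr[R(j)\le s]=\exp(-M_je^{-s}).$$
Equivalently, $e^{R(j)}=M_j/E$ with $E\sim\mathsf{Exp}[1]$.

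We also have $Q_i-\phi=R(j_i)-U$, where $U$ is uniform on $[0,1)$ and independent of $R(j_i)$. So $\kappa\widehat M_i/M_{j_i}$ is a product of three independent copies of $(Ee^U)^{-1/3}$. Its mean is $\kappa$, and its second moment is
$$\big[\tfrac32(1-e^{-2/3})\,\Gamma(1/3)\big]^3<4\kappa^2.$$
In a sum register the smallest draw is $\mathsf{Exp}[F_1]$, and the same calculation applies. ∎

**Theorem 3.5.** *In the range (1), the moments $p\in[0,1]$ are supported by a composable sketch of*
$$O\big(\epsilon^{-2}\sqrt{\log N}\,\log(1/\delta)\big)$$
*bits. With $O(\epsilon^{-2}\sqrt{\log N}\log(\delta^{-1}\log N))$ bits, the estimates for all $p\in[0,1]$ are simultaneously within relative error $\epsilon$ with probability at least $1-\delta$.*

*Proof.* From one group compute
$$Y(p)=\sum_{i<q}(2i+1)\frac{(pL)^{j_i}}{j_i!}\,\widehat M_i.$$
By Lemma 3.4, $\mathsf EY(p)=\sum_{j<q^2}(pL)^jM_j/j!$. A Poisson variable with mean $\lambda\le2L$ is at least $q^2$ with probability at most $e^\lambda2^{-q^2}\le1/N$. Hence
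$$(1-1/N)\Phi(p)\le\mathsf EY(p)\le\Phi(p).\tag{7}$$

Condition on $\theta$ and apply Minkowski's inequality with Lemmas 3.2 and 3.4:
$$\|Y(p)\|_2\le2\int\psi_\theta(pLz)\,d\Lambda\le8\Phi(p),$$
$$\|Y'(p)\|_2\le2\int Lz\,\psi_\theta'(pLz)\,d\Lambda\le16eL\,\Phi(p).$$
The final bounds do not depend on $\theta$, so they also hold unconditionally.

Let $\overline Y$ and $\overline F_1$ be averages over $k$ independent groups. We estimate $F_p$ by $\alpha(p)\overline Y(p)+\beta(p)\overline F_1$. Put $Z=\overline Y-\mathsf EY$, and consider an interval $I\subseteq[0,1]$ with left end $p_0$ and length at most $1/L$. On $I$ we have $\Phi(p_0)\le\Phi(p)\le e^2\Phi(p_0)$. Therefore
$$\mathsf E\sup_{p\in I}|Z(p)|\le\mathsf E|Z(p_0)|+\int_I\mathsf E|Z'(p)|\,dp=O\big(\Phi(p_0)/\sqrt k\big).$$
Also $\mathsf E|\overline F_1-F_1|\le2F_1/\sqrt k$.

Take $k$ to be a large constant times $\epsilon^{-2}$. The coefficients $\alpha$ and $\beta$ are nonnegative. So Markov's inequality, (7), and Lemma 3.1 show that the estimate is accurate throughout $I$ with probability at least $0.9$. There are at most $N^3$ elements, so overflow in these $6k$ registers has probability $o(1)$.

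The pointwise median of $O(\log(1/\delta))$ independent repetitions is accurate throughout $I$ with probability at least $1-\delta$. This gives the first claim. A union bound over $\lceil L\rceil$ intervals gives the second. ∎

## 4 Sketching a general family

A general family has no power series to exploit. We instead keep a short list of compressed keys, and discard a key when it is insignificant for every member of the family. Definition (4) then bounds the length of the list.

The difficulty is that the weight of a key arrives in pieces, some of which may be discarded. We address this by writing $f(w)$ as a telescoping sum over increasingly precise estimates of $w$, as in multilevel Monte Carlo [12]. The precise terms are available for fewer keys, but they are also smaller. Ranking keys by a value divided by a hash follows priority and precision sampling [10, 1].

In this section $\mathcal F$ is $\gamma$-sublinear. The letter $C$ denotes constants that depend only on $\gamma$. The constant $C_0$ is chosen last, sufficiently large.

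### 4.1 Element mapping and merging

Set
$$\eta=\epsilon/C_0,\qquad k=\lceil\eta^{-2}\rceil,\qquad K=\lceil C_0k\log_2(2kD)\rceil,\qquad H=\lfloor\log_2N\rfloor.$$
Let $m=2^r$ be the least power of two with $(4k/m)^{1-\rho}\le\eta$. Then $r=O(\log(1/\epsilon))$.

Each key $x$ is hashed to a *rank* $u_x$ and an independent *fingerprint* $h_x$. The rank is a power of two in $[2^{-i^*},1]$, where $i^*=\lceil3\log_2N\rceil+1$, and $\Pr[u_x\le2^{-i}]=2^{-i}$ for $0\le i\le i^*$. The fingerprint is uniform in a set of size $\lceil C_0k^2\rceil$.

A sketch is a list of *records*. A record has a label $(u,h)$, a *height* $J\in\{0,\dots,H\}$, and a count in $\{0,\dots,m\}$ for each level $j\ge0$ with $J-r\le j\le J$. Counts that are not stored are read as zero. The *$f$-value* of the record is $f(2^J)/u$.

> **Algorithm 2: Map an element $e$ with key $x$ to a record**
>
> 1. Set $n_0=e.value$, and draw $n_{j+1}\sim\mathsf{Bin}(n_j,1/2)$ for $0\le j<H$.
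> 2. Return label $(u_x,h_x)$, height $J=\max\{j:n_j>0\}$, and counts $\min\{n_j,m\}$ for $j\ge J-r$.

> **Algorithm 3: Merge two sketches**
>
> 1. Combine records with equal labels. Take the larger height $J$, add the counts, cap them at $m$, and forget levels below $J-r$.
> 2. Keep a record if, for some $f\in\mathcal F$, its $f$-value is at least $1/K$ times the total $f$-value of the combined list. Prune the others.

**Lemma 4.1.** *Every sketch has at most $KD$ records, each of $O(\log\log N+\log^2(1/\epsilon))$ bits.*

*Proof.* For the combined list, let $\nu(2^j)$ be the sum of $1/u$ over records of height $j$, and let $\nu$ vanish elsewhere. The total $f$-value is $f(\nu)$. Each kept record contributes at least $1/K$ to the sum in (4), and that sum is at most $D$.

A rank and a height take $O(\log\log N)$ bits. A fingerprint and $r+1$ counts take $O(\log k+r^2)$ bits. ∎

### 4.2 The contribution of one key

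Fix $f\in\mathcal F$ and a key of weight $w$. Now let $n_j$ be the sum of the uncapped level-$j$ draws over all its elements, with $n_{H+1}=0$. Let $J=\max\{j:n_j>0\}$, and put
$$S_j=2^jn_j,\qquad\Delta_j=f(S_j)-f(S_{j+1}).$$
The sequence $S_0,\dots,S_H$ is a nonnegative martingale with $S_0=w$ and $\mathrm{Var}\,S_j\le2^jw$.

Call a level $j\ge0$ *readable* if $j\ge J-r$ and $n_j<m$. Levels above a readable level are readable. If $j_0$ is the lowest one, then
$$\sum_{j=j_0}^J\Delta_j=f(S_{j_0}).\tag{8}$$

**Lemma 4.2.**

*(a) $\mathsf Ef(2^J)\le Cf(w)$, and $\Pr[f(2^J)<f(w)/20]\le e^{-10}$.*

*(b) $\mathsf E|f(S_{j_0})-f(w)|\le C\eta f(w)$.*

*(c) $\mathsf E\big(\sum_{j=0}^H|\Delta_j|/\sqrt{f(2^j)}\big)^2\le Cf(w)$.*

*Proof.* Let $S^*=\max_jS_j\ge w$. The maximal inequality gives $\Pr[S^*\ge tw]\le1/t$. By (3), every event $\mathcal E$ satisfies
$$\mathsf E[f(S^*)\mathbf 1_{\mathcal E}]\le2f(w)\int_0^{\Pr[\mathcal E]}s^{-\rho}\,ds\le Cf(w)\Pr[\mathcal E]^{1-\rho}.\tag{9}$$

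(a) The first claim follows from (9), since $2^J\le S^*$. For the second, let $j\ge0$ be least with $2^j\ge w/20$. If $J\ge j$, then $f(2^J)\ge f(w)/20$ by concavity. This always holds when $j=0$. Otherwise $w2^{-j}>10$, and $\Pr[n_j=0]\le e^{-10}$.

(b) Let $j_1\ge0$ be least with $w2^{-j_1}<2k$, and note that $j_1\le H$. Level $j_1$ is unreadable only if $n_{j_1}\ge m$ or $J>j_1+r$. By Markov's inequality, each has probability at most $2k/m$. The error is always at most $f(S^*)$, so by (9) this case contributes at most $C\eta f(w)$.

If $j_1$ is readable, then $j_0\le j_1$. By (2), the error is at most $\frac{f(w)}w\max_{j\le j_1}|S_j-w|$. This is zero when $j_1=0$. Otherwise $w2^{-j_1}\ge k$, and Doob's $L^2$ inequality bounds its expectation by $2f(w)/\sqrt k$.

(c) Suppose $2^j\le w$. By (2) and the variance bound,
$$\|\Delta_j\|_2\le3f(w)\sqrt{2^j/w}.$$
For $j=H$, this uses $\Delta_H=f(S_H)$ and $w<2^{H+1}$.

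Suppose instead that $2^j>w$. Then $|\Delta_j|\le2n_jf(2^j)$ and $\mathsf En_j^2\le2w2^{-j}$.

Applying (3) in each case gives
$$\frac{\|\Delta_j\|_2}{\sqrt{f(2^j)}}\le5\sqrt{f(w)}\,\min\Big\{\frac{2^j}w,\frac w{2^j}\Big\}^{(1-\rho)/2}.$$
Minkowski's inequality and two geometric sums finish the proof. ∎

### 4.3 Estimation

Write $F=f(W)$, and note that $F\le N^3f(1)$. We add a subscript $x$ to the variables of key $x$. Its *value* is $v_x=f(2^{J_x})/u_x$.

**Lemma 4.3.** *There is a constant $C_1$, depending only on $\gamma$, such that with probability at least $0.97$ both of the following hold:*

*(i) $F/C_1\le\max_xv_x\le C_1F$.*

*(ii) No merge prunes a record whose $f$-value is at least $F/(C_1k)$.*

*Proof.* By Lemma 4.2(a), the expected number of keys with $v_x\ge t$ is at most $A/t$, where $A=CF$. So $\max_xv_x\le100A$ with probability at least $0.99$.

Keys with $f(2^{J_x})<f(w_x)/20$ carry more than half of $F$ with probability at most $2e^{-10}$. Otherwise $\sum_xf(2^{J_x})\ge F/40$. Condition on such heights. Since $\Pr[u_x\le s]\ge s/2$ for $N^{-3}\le s\le1$, the probability that all $v_x$ are below $F/400$ is at most $e^{-5}$. This proves (i).

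Let $M=2KD$. When no value exceeds $100A$, the sum of any $M$ or fewer values is at most
$$A+\sum_x\big(\min\{v_x,100A\}-A/M\big)_+.$$
The last sum has expectation at most $\int_{A/M}^{100A}(A/t)\,dt=A\ln(100M)$. So with probability at least $0.99$, the displayed expression is at most $CF\log M$.

A combined list in any merge has at most $M$ records. The $f$-value of each is at most the value of some key with its label, and different labels give different keys. The list thus has total $f$-value at most $CF\log M$. A pruned record has $f$-value below $CF\log M/K$, which is less than $F/(C_1k)$ when $C_0$ is large.

The failure probabilities sum to less than $0.03$. ∎

**Theorem 4.4.** *In the range (1), every $\gamma$-sublinear family with overhead $D$ is supported by a composable sketch of*
$$O\Big(\epsilon^{-2}D\log\tfrac1\delta\cdot\log\tfrac D\epsilon\cdot\big(\log\log N+\log^2\tfrac1\epsilon\big)\Big)$$
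*bits.*

*Proof.* Keep two independent sketches, and let $f$ be the query. Let $V$ be the largest $f$-value in the first sketch. On the event of Lemma 4.3, $V=\max_xv_x\in[F/C_1,C_1F]$. Condition on such a $V$.

Let $t_j$ be the largest power of two that is at most $\min\{1,kf(2^j)/V\}$. These numbers are nondecreasing. They are at least $2^{-i^*}$ because $k\ge C_1$, and so $\Pr[u_x\le t_j]=t_j$. Call level $j$ *active* for rank $u$ if $u\le t_j$.

The estimate is the sum of $\Delta_j/t_j$ over all records of the second sketch and all their stored active levels with count below $m$. Here $\Delta_j$ is computed from the stored counts. We claim that with probability at least $0.95$ it equals
$$X=\sum_x\ \sum_{j=j_0(x)}^{J_x}\frac{\mathbf 1[u_x\le t_j]}{t_j}\,\Delta_{x,j}.$$

Call a key *sampled* if $u_x\le t_{J_x}$. Only sampled keys contribute to active levels. By Lemma 4.2(a), their expected number is at most $CkF/V=O(k)$. Sampling is independent of fingerprints, so with probability at least $0.98$ the sampled keys have distinct fingerprints. Assume this, and assume the event of Lemma 4.3 for the second sketch.

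A record with a positive count at an active level $j$ has $f$-value at least $f(2^j)/t_j\ge V/k$. It is therefore never pruned. No record with the label of a sampled key $x$ has height above $J_x$, since the key responsible would also be sampled. So no level $j\ge J_x-r$ is forgotten for this label.

It follows that the final record for $x$ has height $J_x$ and count $\min\{n_{x,j},m\}$ at each stored active level. Records with other labels have no stored active level. This proves the claim.

Now condition also on the binomial draws. By (8), the mean of $X$ over the ranks is $\sum_xf(S_{x,j_0(x)})$. A term with $t_j=1$ is constant, and otherwise $t_j\ge kf(2^j)/(2V)$. Independence across keys and Minkowski's inequality bound the conditional variance by
$$\frac{2V}k\sum_x\Big(\sum_j\frac{|\Delta_{x,j}|}{\sqrt{f(2^j)}}\Big)^2.$$
Averaging over the draws and using Lemma 4.2(b,c), we get $\mathsf E|X-F|\le C\eta F$.

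For large $C_0$, the estimate is thus within $\epsilon F$ with overall probability at least $0.9$. Take the median of $O(\log(1/\delta))$ repetitions. Lemma 4.1 gives the size. ∎

## 5 Lower bounds

We use two players. Alice sends the sketch of her elements to Bob, who adds his own elements and queries the result. The bounds therefore also hold for one-pass streaming algorithms, whether or not they are composable.

We place a gap-Hamming instance [13] in each group of a dominant system, and decode by exhaustive reconstruction as in [9]. The factor $\log(1/\delta)$ for one instance goes back to Jayram and Woodruff [15]. The extra logarithm for simultaneous correctness is the phenomenon identified by Molinaro, Woodruff and Yaroslavtsev [18]. We give direct proofs.

**Lemma 5.1.** *Let $k=4gh$ for positive integers $g,h$. Suppose $a,a'\in\{\pm1\}^k$ differ in at least $k/4$ positions. For uniform $v\in\{\pm1\}^k$,*
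$$\Pr\big[\langle a-a',v\rangle\ge h\sqrt g\big]\ge\pi_h:=\tfrac12(3/32)^h.$$

*Proof.* The inner product is twice a sum of at least $gh$ independent signs. A sum of $g$ signs has fourth moment at most $3g^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt g/2$ with probability at least $3/32$. Apply this to $h$ disjoint blocks. The remaining signs have a nonnegative sum with probability at least $1/2$. ∎

**Theorem 5.2.** *Suppose $\mathcal F$ has a dominant system of size $d$ with $2w_b\le N$ and $f_b(2w_b)\le(2-\gamma)f_b(w_b)$ for all $b$. In the range (1), any sketch that supports $\mathcal F$ has $\Omega(\epsilon^{-2}d\log(1/\delta))$ bits.*

*Proof.* If $w_b<w_c$, then (5), monotonicity, and concavity give
$$4\nu_c\le\nu_b\le\frac{w_c}{4w_b}\,\nu_c.\tag{10}$$
Scale the multiplicities so that the smallest is $1$, and let $n_b=\lceil\nu_b\rceil$. Then $\sum_bn_b\le3N$ by (10), and
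$$\sum_{c\ne b}n_cf_b(w_c)\le\tfrac12\,n_bf_b(w_b).\tag{11}$$

Let $g=\lfloor(\gamma/(100\epsilon))^2\rfloor$, and choose $\epsilon_0$ so that $g\ge10$. Put $h=\lceil\log_2(1/\delta)\rceil$, $k=4gh$, and $t=12\epsilon k/\gamma$. Then $2t<h\sqrt g$. A median of $O(1)$ independent sketches reduces the failure probability to $\pi_h/200$, since this is at least a fixed power of $\delta$.

For each triple $(b,i,s)$ with $b\le d$, $i\le k$ and $s\in\{\pm1\}$, reserve $n_b$ keys. There are at most $6kN\le N^2$ keys in all. Alice holds independent uniform strings $a^1,\dots,a^d\in\{\pm1\}^k$. For all $b$ and $i$, she gives value $w_b$ to each key of $(b,i,a^b_i)$.

For a given $b$ and $v\in\{\pm1\}^k$, Bob adds value $w_b$ to each key of $(b,i,v_i)$, for all $i$. Let $A=(k+\langle a^b,v\rangle)/2$ be the number of agreements. The resulting statistic is
$$f_b(W)=k\sum_cn_cf_b(w_c)+kn_bf_b(w_b)-An_b\big(2f_b(w_b)-f_b(2w_b)\big).$$
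By (11), this is at most $3kn_bf_b(w_b)$. Bob knows everything in it except $A$, whose coefficient has absolute value at least $\gamma n_bf_b(w_b)$. An accurate estimate thus gives $\langle a^b,v\rangle$ within $t$.

Bob does this for every $v$, starting each time from Alice's message. Call a string $a$ *consistent* if his answers differ from $\langle a,v\rangle$ by more than $t$ for less than a $\pi_h/2$ fraction of the $v$. By Markov's inequality, $a^b$ is consistent with probability at least $0.99$. By Lemma 5.1, two consistent strings differ in fewer than $k/4$ positions.

So with probability at least $0.99$, Bob recovers $a^b$ up to $k/4$ errors. Let $H_2$ denote binary entropy. By Fano's inequality, the entropy of $a^b$ given the message and the hash functions is at most
$$1+0.01k+H_2(1/4)\,k\le0.9k.$$
This holds for every $b$. The strings have total entropy $dk$ and are independent of the hash functions. The message therefore carries at least $dk/10$ bits. ∎

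**Corollary 5.3.** *In the range (1), the following sizes are necessary:*

*(a) $\Omega(\epsilon^{-2}D\log(1/\delta))$ for any $\gamma$-sublinear family with overhead $D$.*

*(b) $\Omega(\epsilon^{-2}\sqrt{\log N}\log(1/\delta))$ for the moments, even when $p\le1/2$.*

*(c) $\Omega(\epsilon^{-2}\log N\log(1/\delta))$ for the soft capping functions, and for the capped square roots.*

*Proof.* For (a), take the system from Lemma 2.1. By (10), its weights are separated by factors of at least $16$, so at most one exceeds $N/2$. Remove that one. If nothing remains, use the system of size one with $w_1=1$. In either case the size is $\Omega(D)$. Parts (b) and (c) follow from Table 1 with $\gamma=1/2$. ∎

Part (a) needs some restriction on linear growth. The family $\{f(w)=w\}$ has $D=1$, yet $O(\log N)$ bits compute its statistic exactly.

**Theorem 5.4.** *In the range (1), suppose that a sketch estimates all moments $p\in[0,1/2]$ simultaneously within relative error $\epsilon$, with probability at least $1-\delta$. Then it has*
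$$\Omega\big(\epsilon^{-2}\sqrt{\log N}\,\log(\delta^{-1}\log N)\big)$$
*bits.*

*Proof.* Use the first row of Table 1, with $p_b=b/(2d)$ and $\gamma=1/2$. In view of Corollary 5.3(b), it suffices to prove the bound $\Omega(\epsilon^{-2}d\log d)$.

Repeat the construction of Theorem 5.2 with $h=\lfloor\frac18\log_2d\rfloor$. Then $\pi_h\ge d^{-1/2}$ for large $N$. By taking pointwise medians of $O(1)$ sketches, assume that the failure probability is at most $1/400$.

Bob now chooses strings $v^1,\dots,v^d$ and adds elements to all groups at once. Let $A_c$ count the agreements of $a^c$ and $v^c$, and let $B_{bc}=n_cw_c^{p_b}/(n_bw_b^{p_b})$. Then
$$\frac{F_{p_b}}{n_bw_b^{p_b}}=\sum_cB_{bc}\big(2k-(2-2^{p_b})A_c\big)\le3k.$$
Accurate moments give every coordinate of the vector $BA$ within $3\epsilon k/\gamma$. By (11), $\|B-I\|_{\infty\to\infty}\le1/2$, so $\|B^{-1}\|_{\infty\to\infty}\le2$. Bob therefore obtains all $d$ inner products within $t$.

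Call a tuple of strings *consistent* if, for more than $3/4$ of Bob's choices, all its inner products are within $t$ of his answers. Alice's tuple is consistent with probability at least $0.99$.

Suppose two tuples differ in at least $k/4$ positions in each of at least $d/100$ groups. By Lemma 5.1, some corresponding inner products differ by more than $2t$ with probability at least $1-(1-\pi_h)^{d/100}\ge1/2$. The two tuples cannot both be consistent.

Thus, with probability at least $0.99$, Bob recovers Alice's $dk$ signs with at most $0.26\,dk$ errors. Since $H_2(0.26)<0.83$, Fano's inequality shows that the message has $\Omega(dk)=\Omega(\epsilon^{-2}d\log d)$ bits. ∎

## 6 Conclusion

The cost of postponing the choice of a strictly sublinear concave statistic is governed by the overhead of the family, up to factors polynomial in $\log\log N$ and $\log(1/\epsilon)$. For the moments $p\in[0,1]$ we determined the cost up to constants. At fixed error it is $\Theta(\sqrt{\log N})$ bits, strictly between the cost of one moment and the cost of the whole soft capping span.

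Two questions remain open. The first is whether, at fixed error, $D\cdot(\log\log N)^{O(1)}$ bits suffice for *every* concave family, including those with long, nearly linear stretches. The proof of Lemma 4.2 does not cover them. The second is which families, besides the moments, have optimal sketches that merge by coordinatewise maximum.
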